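# Polynomial-time solvability of regular extended second-order cone linear complementarity problems with a fixed number of cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended second-order cone linear complementarity problem (SOCLCP), in which complementarity over $q$ second-order cones is coupled with arbitrarily many conic side constraints. The problem is NP-hard already for $q=1$. We call it regular if a Lipschitz error bound holds on the whole complementarity set, with one constant for all right-hand sides. For regular problems we develop a variable metric proximal gradient method. It makes one scaled projection onto a nonconvex set per iteration, and stops at an exact solution after a number of iterations that is logarithmic in the error bound constant. We deduce that, for fixed $q$, regular problems with rational data and linear equations and inequalities as side constraints can be solved exactly in polynomial time. No monotonicity is assumed, and no condition number enters this time bound. Unless P = NP, regularity cannot be replaced by solvability for all right-hand sides together with a local error bound at every solution.

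*Keywords:* Extended second-order cone linear complementarity problem; Error bound; Variable metric proximal gradient method; Finite termination; Polynomial time

## 1. Introduction

Let $M,N\in\mathbb R^{m\times n}$, $P\in\mathbb R^{m\times p}$, $E\in\mathbb R^{l\times m}$, $r\in\mathbb R^l$, and let $\mathcal E\subsetneq\mathbb R^l$ be a closed convex cone. The extended SOCLCP of Pan and Chen [18] asks for $w=(x,y,z)$ with

$$E(Mx-Ny+Pz)-r\in\mathcal E,\qquad x\in\mathcal K,\quad y\in\mathcal K,\quad\langle x,y\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}$, and $\mathcal K^k=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{k-1}\mid x_1\ge\|x_2\|\}$ is a second-order cone (SOC). We write

$$A:=E\,[M,\,-N,\,P],\qquad \mathcal C:=\{w\mid x,y\in\mathcal K,\ \langle x,y\rangle=0\},$$

so that the solution set is $S(r):=\{w\in\mathcal C\mid Aw-r\in\mathcal E\}$. The *polyhedral case* means $\mathcal E=\{0\}^{l_0}\times\mathbb R^{l_1}_+$.

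For $\mathcal K=\mathbb R^n_+$ the problem goes back to Mangasarian and Pang [14]; see also Gowda [8] and Solodov [21]. Pan and Chen showed that under X-row-block-sufficiency the stationary points of certain merit functions solve (1). They derived a linear rate for a proximal gradient method from a local error bound assumption, and asked when that assumption holds. Sufficient conditions for local error bounds in SOC complementarity systems were later given by Ye and Zhou [22].

An error bound does not by itself give an efficient algorithm. Analyses of Luo–Tseng type [12] give iteration counts proportional to a power of the error bound constant, which can be exponential in the input length. Likewise, the interior-point bounds for sufficient linear complementarity problems depend on a power of the handicap [11], also after the recent improvements in [7,13].

Algebraic methods avoid such constants when the number of quadratic constraints is fixed [1,9]. They solve (1) for fixed $q$ if $\mathcal E=\{0\}$. Linear inequalities can be added when few faces have to be enumerated, as in [3]. With arbitrarily many inequalities, however, (1) is NP-hard even for one cone.

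We show that a uniform error bound removes this obstacle. Call $A$ *regular* if there is $\Lambda<\infty$ such that

$$\operatorname{dist}(w,S(r))\le\Lambda\operatorname{dist}(Aw-r,\mathcal E)\qquad\text{for all }w\in\mathcal C,\ r\in\mathbb R^l. \tag{2}$$

In particular, $S(r)$ is then nonempty for every $r$. It need not be convex, or even connected.

Our main result is Theorem 5.2: *in the polyhedral case, a regular problem with integer data of length $L$ can be solved exactly in time $L^{O(q)}$.* The dimensions of the cones and the number of inequalities are unrestricted. The same bound holds for feasible, strictly X-row-block-sufficient problems in the polyhedral case. The underlying method applies to any closed convex cone $\mathcal E$ equipped with a barrier as in Section 4. On regular problems its iteration count depends on $\Lambda$ only through $\ln\Lambda$ (Theorem 4.1).

Logarithmic dependence on a condition number is well known for convex feasibility problems [5,19]. Global minimization over a Dikin ellipsoid was used for nonconvex quadratic programs by Ye [23], and his method for general complementarity problems [24] finds approximate stationary points in time polynomial in the reciprocal of the accuracy. The additional observation here is that (2) produces chains in the nonconvex set $\mathcal C$ along which the slack of the side constraints increases. However much such a chain winds, the change of slack, measured in the local norm of a barrier, is at most the decrease of the linearized barrier. One scaled projection therefore gains a fixed amount, whatever the size of $\Lambda$.

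Section 2 collects tools and examples. Section 3 characterizes regularity, bounds $\Lambda$, and proves an existence theorem under non-strict sufficiency and strict feasibility. The method is analyzed in Section 4, and its bit complexity in Section 5.

We use Euclidean norms for vectors and the Frobenius norm for matrices. The polar cone of $\mathcal E$ is $\mathcal E^\circ$, and $[t]^+$ is the projection of $t$ onto $\mathcal K$ or the relevant factor of it. We call (1) *X-row-block-sufficient* if

$$(a,-b,0)\in A^T\mathcal E^\circ,\quad\langle a_i,b_i\rangle\le0\ \ (i=1,\dots,q)\quad\Longrightarrow\quad\langle a_i,b_i\rangle=0\ \ (i=1,\dots,q), \tag{3}$$

where $a_i,b_i\in\mathbb R^{n_i}$ are the blocks of $a,b$. It is *strictly* so if the conclusion is $a=b=0$. In (3) we have $a=M^Tv$ and $b=N^Tv$ with $v\in E^T\mathcal E^\circ$. Hence (3) follows from the condition of the same name in [18], and the strict version holds if $MN^T$ is strictly copositive on $E^T\mathcal E^\circ$.

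## 2. Preliminaries and examples

Let $\mathcal C_k$ be the set of complementary pairs in $\mathcal K^k\times\mathcal K^k$. By Moreau's decomposition, these are the pairs $([t]^+,[-t]^+)$ with $t\in\mathbb R^k$. Equivalently, they are the solutions of $x+y=|x-y|$, where $|t|:=2[t]^+-t\in\mathcal K^k$. The map $t\mapsto|t|$ is nonexpansive and preserves norms.

A vector $\xi$ is a *proximal normal* to a set at its point $w$ if, for some $c>0$, every $w'$ in the set satisfies $\langle\xi,w'-w\rangle\le c\|w'-w\|^2$. Let $\mathcal N$ be the closure of the set of all proximal normals to $\mathcal C$, at all of its points, and define $\mathcal N_k$ from $\mathcal C_k$ in the same way. After reordering coordinates,

$$\mathcal N=\mathcal N_{n_1}\times\cdots\times\mathcal N_{n_q}\times\{0\}.$$

This closed cone contains every limiting normal to $\mathcal C$ [20, Chapter 6].

**Lemma 2.1.** *If $(u,v)\in\mathcal N_k$, then $\langle u,v\rangle\ge0$.*

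**Proof.** It suffices to treat a proximal normal at the pair with parameter $t$. Replace $t$ by $t+\varepsilon(u-v)$. The resulting changes $\Delta x,\Delta y$ are $O(\varepsilon)$, and

$$\begin{aligned}2\langle u,\Delta x\rangle+2\langle v,\Delta y\rangle&=\langle u-v,\Delta x-\Delta y\rangle+\langle u+v,\Delta x+\Delta y\rangle\\&\ge\varepsilon\|u-v\|\big(\|u-v\|-\|u+v\|\big).\end{aligned}$$

The left side is at most $O(\varepsilon^2)$. Letting $\varepsilon\downarrow0$ gives $\|u-v\|\le\|u+v\|$. □

**Lemma 2.2.** (See [16, Chapter 2].) *Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for a closed pointed convex cone $\mathcal E_1$ with nonempty interior. For $s\in\operatorname{int}\mathcal E_1$ put $\|h\|_s^2=\langle\nabla^2F(s)h,h\rangle$. Then $\vartheta\ge1$, and the following hold.*

(a) *$F(cs)=F(s)-\vartheta\ln c$ for $c>0$, and $|\langle\nabla F(s),h\rangle|\le\sqrt\vartheta\,\|h\|_s$.*

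(b) *If $\|h\|_s\le1$, then $s+h\in\mathcal E_1$. If $\|h\|_s\le\frac12$, then $s+h\in\operatorname{int}\mathcal E_1$ and*
$$F(s+h)\le F(s)+\langle\nabla F(s),h\rangle+\|h\|_s^2.$$

(c) *If $h\in\mathcal E_1$, then $\|h\|_s\le-\langle\nabla F(s),h\rangle$. In particular $F(s+h)\le F(s)$.*

Solutions of (1) may be irrational. An *exact* point is given by a real univariate representation, which expresses its coordinates as rational functions of one real algebraic number. From it one can compute, in polynomial time, rational approximations of the point and the sign of a given quadratic polynomial at the point [2].

**Lemma 2.3.** (See [9, Theorem 1.2].) *Consider $k$ equations and weak inequalities of degree at most two in $d$ variables, with integer coefficients of at most $b$ bits. In time $(d+k)^{O(k)}b^{O(1)}$ one can find an exact solution or decide that there is none.*

To obtain this form, convert the inequalities to equations with squared slack variables and apply the cited theorem to the sum of squares.

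**Lemma 2.4.** (See [10, Propositions 7 and 10 and the proof of Theorem 1].) *Let a nonempty compact set $T\subset\mathbb R^d$, $d\ge2$, be given by $k$ equations and weak inequalities of degree at most two, and let $g$ be quadratic. Assume that all coefficients are integers of modulus at most $H$. If at most $j\ge1$ constraints are active at each minimizer of $g$ on $T$, and $\min_Tg>0$, then*

$$\min_Tg\ge\exp\big(-d^{O(j)}\ln(H+d+k)\big).$$

Indeed, the cited results show that the minimum is a root of a nonzero integer polynomial attached to a set of constraints that vanish at a minimizer. For quadratic data and a set of at most $j$ constraints, their bound on its coefficients has logarithm $d^{O(j)}\ln(H+d+k)$.

The next three examples are regular by Theorems 3.1 and 3.2 below.

### 2.1. The P-matrix LCP

Take $\mathcal K=\mathbb R^n_+$ and the constraint $Mx-y=r$, where $M$ is a P-matrix. Here $q=n$. A version of Theorem 5.2 that is polynomial in $q$ would therefore solve every P-matrix LCP in polynomial time.

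### 2.2. A problem that is not sufficient

Take $n=1$ and the constraint $x+y\ge1$. The cone $\mathcal N_1$ consists of the two axes and the negative quadrant, so it does not contain $(1,1)$, and the problem is regular. Condition (3) fails, and the solution set consists of two disjoint rays.

### 2.3. A problem violating the error bound assumption of [18]

Take $\mathcal K=\mathcal K^3$ and the constraint $x-y=r=(0,2,0)$. The feasible points

$$x=(\sqrt{1+\varepsilon^2},1,\varepsilon),\qquad y=(\sqrt{1+\varepsilon^2},-1,\varepsilon)$$

have $\langle x,y\rangle=2\varepsilon^2$. The merit function $\frac12\|x-y-r\|^2+\frac\gamma2\langle x,y\rangle^2$ of [18] has gradient $O(\varepsilon^2)$ there. Its only stationary point on $\mathcal K\times\mathcal K$ is the solution [18, Theorem 3.1], which is at distance at least $|\varepsilon|$. Thus Assumption 1 of [18] fails for this merit function, although (2) holds.

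## 3. Error bounds and solvability

Define

$$\sigma:=\min\{\|A^T\lambda+\xi\|\mid\lambda\in\mathcal E^\circ,\ \|\lambda\|=1,\ \xi\in\mathcal N\}. \tag{4}$$

The first result is Mordukhovich's criterion [15], [20, Example 9.44], which becomes global because $\mathcal C$ and $\mathcal E$ are cones. We include the short proof.

**Theorem 3.1.** *The matrix $A$ is regular if and only if $\sigma>0$. In that case the least constant in (2) is $\Lambda=1/\sigma$.*

**Proof.** Let $0<c<\sigma$ and $\bar w\in\mathcal C$. Let $w$ minimize

$$\operatorname{dist}(Aw-r,\mathcal E)+c\|w-\bar w\|$$

over $\mathcal C$. If the first term is positive at $w$, it is continuously differentiable nearby, and its gradient at $w$ is $A^T\lambda$ for a unit vector $\lambda\in\mathcal E^\circ$. The first-order condition then gives $\xi\in\mathcal N$ with $\|A^T\lambda+\xi\|\le c$, which is impossible. Hence $w\in S(r)$ and $c\|w-\bar w\|\le\operatorname{dist}(A\bar w-r,\mathcal E)$. Letting $c\uparrow\sigma$ proves (2) with $\Lambda=1/\sigma$.

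Conversely, assume (2). Let $\xi$ be a proximal normal at $w\in\mathcal C$, and let $\lambda\in\mathcal E^\circ$ be a unit vector. Applying (2) with $r=Aw-\varepsilon\lambda$, we find $w'\in\mathcal C$ such that $\|w'-w\|\le\Lambda\varepsilon$ and $A(w'-w)+\varepsilon\lambda\in\mathcal E$. Therefore

$$\langle A^T\lambda+\xi,w'-w\rangle\le-\varepsilon+O(\varepsilon^2).$$

It follows that $\Lambda\|A^T\lambda+\xi\|\ge1$, and passing to the closure gives $\Lambda\sigma\ge1$. □

For regular $A$ we take $\Lambda=1/\sigma$ from now on and put $\chi:=\Lambda\|A\|$. Choosing $\xi=0$ in (4) shows that $\chi\ge1$.

**Theorem 3.2.** *If (1) is strictly X-row-block-sufficient and $\operatorname{Im}A+\mathcal E=\mathbb R^l$, then $A$ is regular.*

**Proof.** Suppose that $\lambda\in\mathcal E^\circ$ and $-A^T\lambda\in\mathcal N$. By Lemma 2.1, $A^T\lambda=(a,-b,0)$ with $\langle a_i,b_i\rangle\le0$ for all $i$. Hence $A^T\lambda=0$. Thus $\langle\lambda,\cdot\rangle\le0$ on $\operatorname{Im}A+\mathcal E=\mathbb R^l$, and $\lambda=0$. This shows that $\sigma>0$. □

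Problem (4) has as many sign constraints as (1) has inequalities, and general algebraic estimates give only a doubly exponential bound on $\Lambda$. We need a much smaller one.

**Theorem 3.3.** *In the polyhedral case, a regular integer matrix $A$ of bit length at most $L$ satisfies $\ln\chi\le L^{O(q)}$.*

**Proof.** Since $\mathcal N$ is a closed cone, every minimizer in (4) has $\|\xi\|\le\|A\|$. Among the minimizers, choose $(\lambda^*,\xi^*)$ for which the set $I$ of inequality rows $j$ with $\lambda^*_j=0$ has the largest cardinality.

Delete the variables $\lambda_j$, $j\in I$. For each block $i$, replace $\mathcal N_{n_i}$ by one of the pieces in Lemma A.1 that contains the corresponding block of $\xi^*$. We obtain a compact set $T$ described by

- the constraints $\|\lambda\|^2=1$ and $\|\xi\|^2\le\|A\|^2$;
- $O(q)$ further constraints of degree at most two, with $O(q)$ auxiliary variables;
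- the constraints $\lambda_j\le0$ for the inequality rows $j\notin I$.

The minimum of $g=\|A^T\lambda+\xi\|^2$ on $T$ is $\sigma^2$, and every minimizer on $T$ gives a minimizer in (4). By the choice of $I$, no constraint of the last group is active at any of them. Lemma 2.4 therefore applies with $j=O(q)$, $d,k=O(L)$ and $H=2^{O(L)}$. It gives $\sigma^2\ge\exp(-L^{O(q)})$. □

Without strictness, (3) does not imply regularity, as the constraint $y=1$ with $n=1$ shows. It still implies solvability under strict feasibility. For polyhedral $\mathcal K$ and $\mathcal E$, solvability is classically derived from the Frank–Wolfe theorem [6,8], which is not available for SOCs. The following result is not needed in the later sections.

**Theorem 3.4.** *Suppose that (3) holds, that $A^T\mathcal E^\circ$ is closed, and that $A\bar w-r\in\mathcal E$ for some $\bar w$ with $\bar x,\bar y\in\operatorname{int}\mathcal K$. Then $S(r)\ne\emptyset$.*

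**Proof.** Let $D$ be the Nesterov–Todd scaling [17], a block diagonal, symmetric positive definite automorphism of $\mathcal K$ with $D\bar x=D^{-1}\bar y$. Use the coordinates $g=Dx+D^{-1}y$ and $t=Dx-D^{-1}y$. Then $\mathcal C=\{g=|t|\}$, while $\bar t=0$ and $\bar g\in\operatorname{int}\mathcal K$.

Put $Z=\bar w+\{h\mid Ah\in\mathcal E\}$. All points of $Z$ satisfy the side constraints. Let $B$ be the product of the closed unit balls of the spaces $\mathbb R^{n_i}$. For $u\in B$ define the nonempty open convex cone

$$U(u)=\{w\mid\langle u_i,g_i\rangle>\|[u_i]^+\|\,\|t_i\|\ \text{ whenever }\|u_i\|=1\}.$$

We claim that $U(u)$ meets $Z$. Otherwise some nonzero linear form $\varphi$ is nonnegative on $U(u)$ and nonpositive on $Z$. It does not involve $z$, and it belongs to $\{h\mid Ah\in\mathcal E\}^\circ=A^T\mathcal E^\circ$. Write

$$\varphi(w)=\langle a,x\rangle-\langle b,y\rangle=\langle\alpha,t\rangle+\langle\beta,g\rangle,\qquad\text{so that}\quad\langle a_i,b_i\rangle=\|\alpha_i\|^2-\|\beta_i\|^2.$$

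Nonnegativity on $U(u)$ means that $\beta_i=c_iu_i$ and $\|\alpha_i\|\le c_i\|[u_i]^+\|$, where $c_i\ge0$, and $c_i=0$ if $\|u_i\|<1$. Hence all $\langle a_i,b_i\rangle$ are nonpositive, and by (3) they vanish. So $c_i>0$ forces $\|[u_i]^+\|=1$, that is, $u_i\in\mathcal K^{n_i}$. Some $c_i$ is positive because $\varphi\ne0$. Thus $\varphi(\bar w)=\sum_ic_i\langle u_i,\bar g_i\rangle>0$, a contradiction.

For fixed $w$, the set $\{u\in B\mid w\in U(u)\}$ is open in $B$. A partition of unity therefore gives a continuous map $w:B\to Z$ with $w(u)\in U(u)$. Let $\Phi(u)$ be the value of $g-|t|$ at $w(u)$. Since $\langle u_i,|t_i|\rangle\le\|[u_i]^+\|\,\|t_i\|$, we have $\langle u_i,\Phi_i(u)\rangle>0$ whenever $\|u_i\|=1$.

By Brouwer's theorem, some $u$ equals the projection of $u-\Phi(u)$ onto $B$. The last inequality excludes $\|u_i\|=1$ at this point. Hence $\Phi(u)=0$ and $w(u)\in S(r)$. □

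## 4. The solution of regular problems

After an orthogonal change of coordinates in $\mathbb R^l$ and the deletion of unconstrained rows, we have $\mathcal E=\{0\}^{l_0}\times\mathcal E_1$, where $\mathcal E_1\subset\mathbb R^{l_1}$ is pointed and has nonempty interior. Split $A$ and $r$ accordingly into $A_0,A_1$ and $r_0,r_1$, and put

$$\Gamma:=\{w\in\mathcal C\mid A_0w=r_0\}.$$

If $l_1=0$, then $S(r)=\Gamma$, so we assume $l_1\ge1$. We write $s\preceq s'$ for $s'-s\in\mathcal E_1$.

Let $F$ be a barrier as in Lemma 2.2. One with $\vartheta=O(l_1)$ always exists [16]. Fix $e$ such that the closed unit ball centered at $e$ lies in $\mathcal E_1$. Then $\|e\|\ge1$, and

$$-\|h\|e\preceq h\preceq\|h\|e\qquad\text{for all }h. \tag{5}$$

The method uses the parameters

$$\rho=2\sqrt\vartheta,\qquad\delta=\frac1{16\rho},\qquad\gamma=\frac\delta{2\vartheta}=\frac1{64\vartheta^{3/2}}.$$

**Algorithm 4.1** (Variable metric proximal gradient method).

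**Step 0.** Choose $w^0\in\Gamma$ and $\tau>0$ with $\tau\ge2\|A_1w^0-r_1\|$. Define $s(w):=A_1w-r_1+\tau e$, and set $k:=0$.

**Step 1.** If $A_1w^k-r_1\in\mathcal E_1$, stop.

**Step 2.** With $s^k=s(w^k)$ and $R_k=\tau\exp(\gamma k)/\|A\|$, let

$$m_k(w):=\langle\nabla F(s^k),A_1(w-w^k)\rangle+\rho\Big(\|A_1(w-w^k)\|_{s^k}^2+\frac{\|w-w^k\|^2}{R_k^2}\Big).$$

Choose $w^{k+1}\in\Gamma$ such that

$$m_k(w^{k+1})\le0,\qquad\text{and}\qquad m_k(w^{k+1})\le-\delta\ \text{ if }\ \min_\Gamma m_k\le-2\delta. \tag{6}$$

**Step 3.** Set $k:=k+1$ and return to Step 1.

Any minimizer of $m_k$ on $\Gamma$ satisfies (6). Such a minimizer is a gradient step for $F\circ s$ followed by a projection onto $\Gamma$, both in the metric $A_1^T\nabla^2F(s^k)A_1+R_k^{-2}I$. The tolerance in (6) will allow rounding. The method does not require knowledge of $\Lambda$.

By (5),

$$\tfrac\tau2e\preceq s^0\preceq\tfrac{3\tau}2e. \tag{7}$$

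So $s^0$ is an interior point. The first lemma shows that every $s^k$ is one as well.

**Lemma 4.1.** *If $s^k\in\operatorname{int}\mathcal E_1$ and $m_k(w)\le0$, then*

$$\|s(w)-s^k\|_{s^k}\le\tfrac12,\qquad\|w-w^k\|\le\tfrac14R_k,\qquad F(s(w))\le F(s^k)+m_k(w).$$

**Proof.** Put $a=\|s(w)-s^k\|_{s^k}$ and $b=\|w-w^k\|/R_k$. Lemma 2.2(a) gives $\rho(a^2+b^2)\le\sqrt\vartheta\,a$, that is, $a^2+b^2\le a/2$. Hence $a\le1/2$ and $b\le1/4$. The last assertion follows from Lemma 2.2(b), since $\rho\ge1$. □

The second lemma is the place where regularity is used. The decrease it guarantees does not depend on $\Lambda$.

**Lemma 4.2.** *Suppose that $A$ is regular, $w^k\notin S(r)$, and $R_k\ge\Lambda\tau\|e\|$. Then $\min_\Gamma m_k\le-2\delta$.*

**Proof.** Put $\ell(h)=-\langle\nabla F(s^k),h\rangle$ and $\alpha=1/(4\rho)$. Since $s^k-\tau e\notin\mathcal E_1$, parts (b) and (c) of Lemma 2.2 give

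$$\ell(\tau e)\ge\|\tau e\|_{s^k}>1. \tag{8}$$

Fix a positive integer $J$. We construct $u^0=w^k,u^1,\dots,u^J$ in $\Gamma$. Given $u^j$, apply (2) at $u^j$ with the right-hand side

$$\Big(r_0,\ A_1u^j+\frac{\alpha\tau}Je\Big).$$

The residual is at most $\alpha\tau\|e\|/J$. We obtain $u^{j+1}\in\Gamma$ with

$$A_1(u^{j+1}-u^j)\succeq\frac{\alpha\tau}Je,\qquad\|u^{j+1}-u^j\|\le\frac{\Lambda\alpha\tau\|e\|}J\le\frac{\alpha R_k}J.$$

Let $h^j=A_1(u^j-w^k)$. For every $j\le J$ we have $h^j\in\mathcal E_1$ and $\|u^j-w^k\|\le\alpha R_k$. Moreover $h^J\succeq\alpha\tau e$, so $\ell(h^J)>\alpha$ by (8).

Let $j$ be the first index with $\ell(h^j)\ge\alpha$. Consecutive values of $\ell(h^j)$ differ by at most $c/J$, where $c=\alpha R_k\|A_1^T\nabla F(s^k)\|$ is independent of $J$. Since $h^j\in\mathcal E_1$, Lemma 2.2(c) yields

$$\|h^j\|_{s^k}\le\ell(h^j)\le\alpha+c/J.$$

Consequently

$$\min_\Gamma m_k\le m_k(u^j)\le-\alpha+\rho\big((\alpha+c/J)^2+\alpha^2\big).$$

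As $J\to\infty$, the right side tends to $-\alpha+2\rho\alpha^2=-1/(8\rho)=-2\delta$. □

**Theorem 4.1.** *Let $A$ be regular. For every $r$ and every $w^0\in\Gamma$, Algorithm 4.1 stops at a solution of (1) after at most*

$$2+64\,\vartheta^{3/2}\ln\big(64\,\vartheta^{3/2}\chi^2\|e\|^2\big)$$

*iterations.*

**Proof.** Let $k_0=\lceil\gamma^{-1}\ln(\chi\|e\|)\rceil$, so that $R_j\ge\Lambda\tau\|e\|$ for $j\ge k_0$. Suppose that $k\ge k_0$ and that none of $w^0,\dots,w^{k-1}$ is a solution. By (6) and Lemmas 4.1 and 4.2,

$$F(s^0)-F(s^k)\ge(k-k_0)\delta=2\vartheta\gamma(k-k_0). \tag{9}$$

On the other hand, Lemma 4.1 gives

$$\|s^k-s^0\|\le\frac{\|A\|}4\sum_{j<k}R_j\le\frac{\tau\exp(\gamma k)}{4\gamma}.$$

By (5), (7) and $\gamma\le1/64$, it follows that

$$s^k\preceq\frac{\exp(\gamma k)}\gamma\cdot\frac\tau2e\preceq\frac{\exp(\gamma k)}\gamma\,s^0.$$

Parts (a) and (c) of Lemma 2.2 now give

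$$F(s^0)-F(s^k)\le\vartheta\big(\gamma k+\ln(1/\gamma)\big). \tag{10}$$

Comparing (9) and (10), we obtain $k\le2k_0+\gamma^{-1}\ln(1/\gamma)$. This proves the stated bound. □

The only property of $\mathcal C$ used in this section, apart from (2), is that it is closed. The SOC structure is what makes Step 2 computable.

## 5. Computational complexity

In this section $A$ and $r$ are integral, and $L$ is the bit length of the instance, so $L$ also bounds $l$, $n$ and $p$. Rational data are reduced to this case by clearing a common denominator.

**Theorem 5.1.** *Let $\mathcal E=\{0\}^{l_0}\times\mathcal E_1$, where $\mathcal E_1$ is a product of any number of SOCs and half-lines. If $A$ is regular, an exact solution of (1) can be computed in time $L^{O(q)}(1+\ln\chi)^{O(1)}$.*

**Proof.** On each factor of $\mathcal E_1$ take the barrier $-\ln(s_1^2-\|s_2\|^2)$ and the vector $(2,0,\dots,0)$. This defines $F$ and $e$ with $\vartheta\le2l$ and $\|e\|\le2\sqrt l$. By Theorem 4.1, it suffices to carry out iteration $k$ in time $L^{O(q)}(k+1)^{O(1)}$.

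The set $\Gamma$ is given by $4q+2$ constraints of degree at most two. There are two for each block of $x$ and of $y$, together with $\langle x,y\rangle=0$ and $\|A_0w-r_0\|^2=0$. Lemma 2.3 gives an exact point $w^0\in\Gamma$, which has norm at most $2^{L^{O(q)}}$. We choose an admissible positive integer $\tau$ of $L^{O(q)}$ bits. The test in Step 1 consists of sign determinations.

By Lemmas 4.1 and 2.2(b), we have $\frac12s^j\preceq s^{j+1}\preceq\frac32s^j$. In view of (7), the spectral values $s_1\pm\|s_2\|$ of every block of $s^k$ lie between $2^{-k}\tau$ and $3\cdot2^k\tau$. Choose an integer

$$B_k\ge\|w^0\|+(k+1)R_k$$

of $O(k)+L^{O(q)}$ bits. By Lemma 4.1, the ball $\|w\|\le B_k$ contains $w^k$ and all points with $m_k(w)\le0$.

These bounds show that the coefficients of $m_k$ have modulus at most $2^{O(k)+L^{O(q)}}$, and that they can be approximated in polynomial time from the representation of $w^k$. We can therefore compute a quadratic polynomial $\widetilde m_k$, with dyadic coefficients of $O(k)+L^{O(q)}$ bits, such that

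$$\big|\widetilde m_k(w)-m_k(w)-\tfrac32\delta\big|\le\tfrac12\delta\qquad\text{for }\|w\|\le B_k.$$

Apply Lemma 2.3 to the $4q+4$ constraints

$$w\in\Gamma,\qquad\|w\|^2\le B_k^2,\qquad\widetilde m_k(w)\le0. \tag{11}$$

Every solution of (11) has $m_k(w)\le-\delta$, and (11) is solvable if $\min_\Gamma m_k\le-2\delta$. Thus (6) holds if we take for $w^{k+1}$ the solution found, or $w^k$ if there is none.

The length of the data in (11) does not depend on the length of the representation of $w^k$. Hence algebraic degrees and heights do not accumulate, and every $w^k$ has a representation of length $L^{O(q)}(k+1)^{O(1)}$. This gives the required cost per iteration. □

**Theorem 5.2.** *In the polyhedral case there is an algorithm with running time $L^{O(q)}$ that either returns an exact solution of (1) or correctly reports that $A$ is not regular. In particular, regular problems of this kind are solvable in polynomial time for each fixed $q$.*

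**Proof.** If $A=0$ or $\Gamma=\emptyset$, then $A$ is not regular. Otherwise run the implementation in the proof of Theorem 5.1. The bound on its cost per iteration does not use regularity. If $A$ is regular, it stops within $L^{O(q)}$ iterations by Theorems 3.3 and 4.1. If it has not stopped by then, report that $A$ is not regular. □

**Corollary 5.1.** *In the polyhedral case, suppose that (1) is strictly X-row-block-sufficient and that the linear system $Aw-r\in\mathcal E$ is consistent. Then (1) has a solution, and one can be computed exactly in time $L^{O(q)}$.*

**Proof.** By linear programming, find a rational $\bar w$ with $A\bar w-r\in\mathcal E$, and find the inequality rows that vanish identically on $C=\{h\mid Ah\in\mathcal E\}$. Replace each of these by the equation fixing that row at its value at $\bar w$, and delete dependent equations.

Call the new data $A',\mathcal E',r'$. Every solution of the new problem solves (1). Its equations are independent, and some $h\in C$ makes all remaining inequality rows positive. Hence $\operatorname{Im}A'+\mathcal E'$ is the whole space. The cone $C$ is unchanged, so

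$$(A')^T(\mathcal E')^\circ=C^\circ=A^T\mathcal E^\circ,$$

and strict sufficiency is preserved. If no rows remain, $w=0$ is a solution. Otherwise Theorems 3.2 and 5.2 apply. □

The last result shows that the global nature of (2) matters.

**Theorem 5.3.** *Deciding solvability of (1) is NP-hard for $q=1$ and $\mathcal E=\mathbb R^l_+$. Moreover, unless P = NP, no polynomial-time algorithm finds a solution for all such instances with the following two properties:*

(a) *$S(r')\ne\emptyset$ for every $r'\in\mathbb R^l$;*

(b) *near each point of $S(r)$, a Lipschitz error bound of the form (2) holds for all right-hand sides close to $r$.*

**Proof.** The NP-complete problem PARTITION asks, for positive integers $c_j$, whether $\langle c,\epsilon\rangle=0$ for some vector $\epsilon$ of signs $\pm1$. Append zeros so that $c$ has $k^2$ entries, and put $\eta=1/(8k\|c\|_1)$. With $\mathcal K=\mathcal K^{k^2+1}$ and $z\in\mathbb R$, impose

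$$y_1\ge1,\qquad z\ge1,\qquad x_1\ge(k-\eta)z,\qquad\|x_2\|_\infty\le z,\qquad2|\langle c,x_2\rangle|\le z,$$

written as linear inequalities.

Let $w$ be a solution. Since $y\ne0$, we have $x_1=\|x_2\|$. The vector $\zeta=x_2/z$ satisfies $\|\zeta\|_\infty\le1$ and $\|\zeta\|\ge k-\eta$. Hence

$$1-|\zeta_j|\le k^2-\|\zeta\|^2\le\frac1{4\|c\|_1}\qquad\text{for all }j.$$

So $\epsilon=\operatorname{sign}\zeta$ satisfies $|\langle c,\epsilon\rangle|\le\frac12+\frac14$, and it is a partition.

Conversely, let $\epsilon$ be a partition. Take $x=\theta(k,\epsilon)$, $y=(1,-\epsilon/k)$ and $z=1$, with $\theta<1$ close to $1$. Then $w\in\mathcal C$ and $Aw>0$. Large multiples of $w$ solve the problem for any right-hand side. This proves NP-hardness, and shows that every solvable instance of this form has property (a).

To verify (b), let $w$ be a solution, with $\zeta$ and $\epsilon$ as above. Near $w$, the set $\mathcal C$ is a smooth manifold with coordinates $(x_2,y_1,z)$. Along the tangent direction $(\theta\epsilon,1,1)$, the derivative of $x_1=\|x_2\|$ is $\theta\|\zeta\|_1/\|\zeta\|$.

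If $\zeta=\epsilon$, then $\|\zeta\|_1/\|\zeta\|=k$. Otherwise $\|\zeta\|_1>\|\zeta\|^2$, so the ratio exceeds $\|\zeta\|\ge k-\eta$. In both cases, for $\theta<1$ close to $1$, every row of $Aw$ has positive derivative in this direction. This is the Mangasarian–Fromovitz condition, which implies (b) [20, Example 9.44].

An algorithm as in the statement, run with its time bound as a cutoff and followed by a check of $\operatorname{sign}x_2$, would thus decide PARTITION. □

## 6. Conclusions

For a fixed number of cones and linear equations and inequalities as side constraints, the uniform error bound (2) makes the otherwise NP-hard problem (1) exactly solvable in polynomial time. With SOC side constraints, the running time is polynomial in the input length and the logarithm of the error bound constant.

These are complexity results. The implementation of Step 2 relies on symbolic computation, and we make no claim about practical speed. Two questions remain open here. The first is whether Corollary 5.1 extends to non-strict X-row-block-sufficiency with strict feasibility, where Theorem 3.4 gives a solution but no algorithm. The second is whether $L^{O(q)}$ can be replaced by $f(q)L^{O(1)}$ for regular problems.

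## Appendix A

**Lemma A.1.** *There is an absolute constant $c_0$ such that, for every $k$, the cone $\mathcal N_k$ is a finite union of pieces of the following form. A piece is described by at most $c_0$ equations and weak inequalities of degree at most two, with integer coefficients of modulus at most $c_0$, in $(u,v)$ and at most $c_0$ auxiliary variables. The constraints determine the auxiliary variables as continuous functions of $(u,v)$.*

**Proof.** We have $(u,v)\in\mathcal N_k$ if and only if, for every $\varepsilon>0$, there are $(u',v')$ within distance $\varepsilon$ of $(u,v)$, a pair $(x,y)\in\mathcal C_k$, and $c>0$ such that

$$\langle u',x'-x\rangle+\langle v',y'-y\rangle\le c\big(\|x'-x\|^2+\|y'-y\|^2\big)\qquad\text{for all }(x',y')\in\mathcal C_k.$$

This formula involves eight vectors. Its atoms are integer polynomial conditions on their first coordinates and on the inner products of their remaining parts, which lie in $\mathbb R^{k-1}$.

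Suppose that some vectors in $\mathbb R^{k-1}$ have Gram matrix $G$. The Gram matrices obtainable by adding one vector are exactly the positive semidefinite matrices of rank at most $k-1$ that extend $G$ by one row and column. Each vector quantifier can therefore be replaced by a bounded number of scalar quantifiers. The rank conditions are void for $k\ge9$.

It follows that $\mathcal N_k=\pi^{-1}(\Sigma_k)$, where

$$\pi(u,v)=\big(u_1,\ v_1,\ \|u_2\|^2,\ \|v_2\|^2,\ \langle u_2,v_2\rangle\big)$$

and $\Sigma_k=\pi(\mathcal N_k)$ is one of at most nine semialgebraic subsets of $\mathbb R^5$ defined over $\mathbb Q$. These sets are closed, because $\pi$ is proper.

By the finiteness theorem [4, Theorem 2.7.2], applied over the real algebraic numbers, each $\Sigma_k$ is a finite union of sets given by weak polynomial inequalities. Replace each algebraic coefficient by a variable fixed by its minimal polynomial and a closed isolating interval. Then introduce variables for the five entries of $\pi$ and for the successive products occurring in the polynomials. All constraints now have degree at most two. Only finitely many polynomials were used, so $c_0$ does not depend on $k$. □
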